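\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Keys}{\mathcal C}
\newcommand{\rd}{\mathrm d}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\DeclareMathOperator{\gap}{gap}

\title{Gradient Flow Turns Stochastic Lifting into Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Lifting learns a one-step sampler for a stochastic system by regressing next states on current states and on random labels that are independent of the data. The population loss is minimized by the conditional mean, and it has been unclear which law a trained network generates. We determine this law for gradient flow on a class of smooth networks with sharp softmax units. For nearly orthogonal labels, the flow interpolates the data at an exponential rate and obeys one approximate conservation law per unit. At interpolation, these laws are the optimality conditions of the Kantorovich semi-dual problem. Regression on a random pairing therefore solves an optimal transport problem. As a consequence, Stochastic Lifting has a population limit: for every transition law on a compact state space, the trained network converges to the conditional Brenier map. For smooth transition laws the rate is minimax optimal, rollouts converge pathwise, and the network maps each training label to the noise that actually drove its transition.
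\end{abstract}

\section{Overview}

A surrogate model of a stochastic system has to sample next states from a transition law $\rho(\cdot|x)$. Berman, Blickhan and Peherstorfer \cite{BBP} proposed a simple way to obtain one, called Stochastic Lifting. Each observed transition $(x_i,y_i)$ receives an independent Gaussian label $\xi_i$, and a network is trained with the squared loss until $F(x_i,\xi_i)=y_i$. Next states are then generated as $F(x,\xi)$ with a fresh label $\xi$. In their experiments, one such evaluation is as accurate as tens of steps of a diffusion model.

The loss does not explain this success. Fitting the data says nothing about fresh labels, and the minimizer of the population loss ignores the label. The bounds in \cite{BBP} concern time marginals and assume a Lipschitz bound on the trained map. That paper leaves open when training produces valid samples, whether the conditional law is learned, and whether the method has a meaningful population limit. We answer these questions for gradient flow on a class of networks that can approximate every transition law.

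\paragraph{A conservation law specific to training on lifted data}
The first layer of the network turns a label into a latent vector. If the labels are nearly orthogonal, this layer moves the latent of each training transition separately and hardly changes the latents of fresh labels. Each training latent travels to a point that the rest of the network maps to the observed next state. We show that, for sharp units, the output weights record the resulting change in the \emph{distribution} of the training latents. The weights at the end of training are thus tied to the discrepancy between training latents and fresh latents. This relation is the first-order condition of an optimal transport problem.

\paragraph{Regime and scope}
The labels are drawn once, the loss is the squared error, and the gradients are exact. Training uses no rearrangement of labels, added noise, adversary, or inner optimization. The restriction is on the architecture. We train a linear label layer and the output weights of a layer of fixed softmax units. The UNets and the AdamW optimizer used in \cite{BBP} are not covered.

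\paragraph{Summary of contributions}\mbox{}

\textbf{(1)} We prove that gradient flow converges to an interpolant and that its implicit bias is the empirical Kantorovich semi-dual (Theorem~\ref{thm:bias}). The result is deterministic and uniform in the number of samples.

\textbf{(2)} We identify the population limit as the conditional Brenier map, with no regularity assumption on the transition law (Theorem~\ref{thm:limit}). With a wide Fourier embedding, a label dimension logarithmic in the sample size suffices.

\textbf{(3)} For smooth transition laws, we show that training recovers the realized noise, that rollouts converge pathwise, and that the conditional error is minimax optimal (Theorem~\ref{thm:rate}).

\section{Setup and Problem Formulation}

\subsection{Setup}
Consider a Markov process on $\X=[0,1]^n$ with transition law $\rho(\cdot|x)$ and time marginals $\rho_t$. We observe $M$ independent trajectories with $T$ steps each, where $T$ is fixed. We list the $N=MT$ transitions as $(x_i,y_i)$, with $y_i$ the successor of $x_i$, and set $\mu=\frac1T\sum_{t=0}^{T-1}\rho_t$. The labels $\xi_i\sim\mathcal N(0,I_d)$, $d\ge n$, are independent of each other and of the data.

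Let $\zeta(\xi)$ be obtained by applying the standard normal distribution function to the first $n$ coordinates of $\xi$. Its law is the uniform distribution $\gamma$ on $[0,1]^n$. We write $Z_i=\zeta(\xi_i)$. Throughout, $X\sim\mu$ and $Y\sim\rho(\cdot|X)$ form a fresh transition, $\xi$ is a fresh label, and $Z=\zeta(\xi)$.

There is a measurable map $B:\X\times[0,1]^n\to\X$ such that, for each $x$, $B(x,\cdot)$ is the $\gamma$-a.e.\ unique gradient of a convex function that pushes $\gamma$ to $\rho(\cdot|x)$ \cite[Theorem 2.1]{CCG}. It maximizes $\E[z\cdot y]$ among all couplings of these two laws \cite{Brenier} and is called the \emph{conditional Brenier map}. For a learned map $\widehat F$ we consider
\begin{equation}\label{eq:risk}
\Risk(\widehat F)=\E\,|\widehat F(X,\xi)-B(X,Z)|^2
\;\ge\;\E\int W_2\big(\widehat\rho(\cdot|x),\rho(\cdot|x)\big)^2\,\mu(\rd x),
\end{equation}
where $\widehat\rho(\cdot|x)$ is the law of $\widehat F(x,\xi)$ given the training set. Thus $\Risk$ controls the conditional laws generated by a single trained network.

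For a function $\psi(x,z)$, the symbols $\nabla$ and $\nabla^2$ refer to $z$, and $\psi^*(x,y)=\sup_{z\in\R^n}\{z\cdot y-\psi(x,z)\}$. The Kantorovich semi-dual and its empirical version are
\begin{equation}\label{eq:semidual}
S(\psi)=\E\big[\psi(X,Z)+\psi^*(X,Y)\big],\qquad
\widehat S(\psi)=\avg\big[\psi(x_i,Z_i)+\psi^*(x_i,y_i)\big].
\end{equation}
With $S_\star=\E[Z\cdot B(X,Z)]$ we have
\begin{equation}\label{eq:gap}
S(\psi)-S_\star=\E\gap_\psi(X,Z),\qquad
\gap_\psi(x,z)=\psi(x,z)+\psi^*(x,B(x,z))-z\cdot B(x,z)\ge0 .
\end{equation}

\subsection{Challenges of identifying the generated law}

\paragraph{Smooth interpolation does not determine the law}
For labels normalized to the unit sphere, \cite{BBP} shows that interpolants with Lipschitz constant $L\le\sqrt{2n}$ exist with high probability once $d$ is large. By the Poincar\'e inequality on the sphere, the output of such a map at a fixed state has total variance at most $nL^2/(d-1)$. These interpolants become deterministic as $d\to\infty$ with $n$ fixed. A positive result must therefore use how the interpolant is selected.

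\paragraph{Training must be followed to its end}
The first gradients only see that the labels are uninformative, and they pull the network toward the conditional mean. The variability of the next state is learned later, while the latents move over distances of order one. The loss is nonconvex, and its linearization at initialization does not describe this motion.

\subsection{Literature review}

\emph{Interpolators as samplers.} Nakkiran and Bansal \cite{NB} observed that interpolating classifiers reproduce label noise at test points, and they proved a version of this for the nearest-neighbor rule. Harel et al.\ \cite{Harel} derived the corresponding test error under independent binary noise for minimal-size and for randomly drawn interpolating threshold networks. These theorems do not concern gradient training. Optimizing one latent per sample together with a decoder is the idea of \cite{GLO}, where the latent distribution is fitted afterwards. We know of no earlier proof that gradient training on independently labeled data recovers a general conditional law.

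\emph{Learning transport maps.} Gradients of convex networks \cite{ICNN} are usually fitted with an objective designed for transport, such as a min-max form of the dual \cite{Makkuva} or a divergence \cite{DLV}. Optimal flow matching \cite{OFM} is closest in spirit. Its loss equals the semi-dual up to constants for any pairing, but evaluating it requires an inner convex problem. The flow of \cite{AHT} improves a coupling while preserving its marginals by an explicit projection. Our loss contains no such construction.

Conditional Brenier maps are studied in \cite{CCG,Baptista}. Rates for the unconditional semi-dual estimator are due to H\"utter and Rigollet \cite{HR}, and our statistical analysis adapts their stability argument. Related minimax rates in Wasserstein distance appear in \cite{NWB,TY}. What is new in Theorem~\ref{thm:rate} is that regression on random labels attains such a rate.

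\emph{Implicit bias.} Conservation laws of gradient flow are studied in \cite{DHL,MGP}. We use the known facts that a quadratic reparametrization yields an entropic mirror flow \cite{AW} and that the limit of a mirror flow can be identified from its dual variable \cite{GLSS}. Our low-temperature dynamics resemble the straight-through rule \cite{STE}, which here arises from exact gradients. We pass to this limit by comparing energy identities, in the spirit of \cite{SS}.

\section{Stochastic Lifting as Optimal Transport}

\subsection{Network and training}
A \emph{unit} $j$ consists of a finite set of keys $\Keys_j\subset\R^n$ and continuous biases $b_{j,c}:\X\to\R$ for $c\in\Keys_j$. At temperature $\tau>0$ it defines
\[
\Psi_j(x,z)=\tau\log\sum_{c\in\Keys_j}\exp\Big(\frac{c\cdot z+b_{j,c}(x)}{\tau}\Big).
\]
Its output $\nabla\Psi_j(x,z)$ is the softmax average of the keys, that is, an attention head with query $z$. For $n=1$ and $\Keys_j=\{0,1\}$ it is a sigmoid neuron. Given $D$ units, a skip gain $\alpha\in(0,1]$, and a fixed label embedding $e$ from $\R^d$ to a Euclidean space, the network is
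\begin{equation}\label{eq:net}
F(x,\xi)=\alpha z+\sum_{j=1}^Da_j\nabla\Psi_j(x,z),\qquad z=\zeta(\xi)+We(\xi),\qquad a_j=\frac{u_j^2}{|u|^2}.
\end{equation}
The vector $a$ lies in the probability simplex $\Delta$, and $F=\nabla\psi_a(x,z)$ for $\psi_a=\frac\alpha2|z|^2+\sum_ja_j\Psi_j$. We write $\Gamma$ for an upper bound on the norms of all keys.

The parameters $W$ and $u$ are trained simultaneously by gradient flow in the training time $s$, with one learning rate per layer:
\begin{equation}\label{eq:flow}
\Loss=\frac1{2N}\sum_{i=1}^N|F(x_i,\xi_i)-y_i|^2,\qquad
\dot W=-N\,\partial_W\Loss,\qquad \dot u=-\frac\kappa4\,\partial_u\Loss .
\end{equation}
Here $\kappa>0$, $W(0)=0$, and $u_j(0)=D^{-1/2}$. The training latents $z_i=Z_i+We(\xi_i)$ start at $Z_i$. We call a choice of the units and of $\alpha,\tau,\kappa$ a \emph{configuration}.

\subsection{Nearly orthogonal labels}
Let $K_{ik}=e(\xi_i)\cdot e(\xi_k)$ and $\Sigma=\E[e(\xi)e(\xi)^\top]$. We call the embedding \emph{$\delta$-orthogonal} if, in operator norm,
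\[
\mathbb P(\|K-I\|>\delta)\le\delta\qquad\text{and}\qquad N\|\Sigma\|\le\delta .
\]
The first condition decouples the training latents. The second shields fresh latents from training. This is the only role of the label dimension.

\begin{proposition}\label{prop:labels}
Let $\delta\in(0,\frac12]$. With an absolute constant $C$, the following embeddings are $\delta$-orthogonal:
\begin{enumerate}
\item[(a)] $e(\xi)=\xi/\sqrt d$, if $d\ge C(N+\log(1/\delta))/\delta^2$;
\item[(b)] $e(\xi)=p^{-1/2}(\cos(\omega_k\cdot\xi),\sin(\omega_k\cdot\xi))_{k\le p}$ with suitable frequencies $\omega_k$, if $d\ge C\log(N/\delta)$ and $p\ge2N^2/\delta^3$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:labels}.

\subsection{The implicit bias is the Kantorovich semi-dual}
Let $H(a)=\sum_ja_j\log(Da_j)\in[0,\log D]$ be the relative entropy of $a$ with respect to its initial value.

\begin{theorem}\label{thm:bias}
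Fix the units, $\alpha$, and $\kappa$. Consider any $N$, any $x_i,y_i\in\X$, and any labels. Below, $C$ depends only on $n,\alpha,\Gamma$.
\begin{enumerate}
\item[(a)] If $\|K-I\|\le\frac12$, then $\Loss(s)\le\Loss(0)e^{-\alpha^2s}$ for every $\tau>0$. The quantities $W,a,z_i$ converge to limits $\widehat W,\hat a,\hat z_i$, the limiting network interpolates the data, and $\|\widehat W\|_F^2\le CN$.
\item[(b)] For every $\delta\in(0,\frac12]$ there is $\tau_0>0$, depending only on $\delta$, the units, $\alpha$, and $\kappa$, such that $\tau\le\tau_0$ and $\|K-I\|\le\delta$ imply
\begin{equation}\label{eq:bias}
\widehat S(\psi_{\hat a})+\frac\alpha\kappa H(\hat a)\le\min_{a\in\Delta}\Big\{\widehat S(\psi_a)+\frac\alpha\kappa H(a)\Big\}+C\delta\sqrt{\log(1/\delta)} .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bias}. The objective in \eqref{eq:bias} is strongly convex in $a$, so the theorem determines the trained output weights as $\delta,\tau\to0$. No term of $\widehat S$ contains both a label and a next state. The label layer memorizes the random pairing, and the output layer forgets it.

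\paragraph{The conservation law}
Write $r_i=y_i-F(x_i,\xi_i)$. The chain rule gives $a=\operatorname{softmax}(\theta)$, where $\theta(0)=0$ and
\begin{equation}\label{eq:dyn}
\dot\theta_j=\frac\kappa N\sum_i\nabla\Psi_j(x_i,z_i)\cdot r_i,\qquad
\dot z_i=\sum_kK_{ik}v_k,\qquad
v_i=\Big(\alpha I+\sum_ja_j\nabla^2\Psi_j(x_i,z_i)\Big)r_i .
\end{equation}
If we had $\dot z_i=\alpha r_i$, the first right-hand side would be a total derivative, and
\begin{equation}\label{eq:cons}
\avg\big[\Psi_j(x_i,z_i)-\Psi_j(x_i,Z_i)\big]-\frac\alpha\kappa\theta_j
\end{equation}
would vanish at all times. At interpolation, $z_i$ attains the supremum in $\psi_a^*(x_i,y_i)$, so the average in \eqref{eq:cons} equals $-\partial_{a_j}\widehat S(\psi_a)$. The vanishing of \eqref{eq:cons} is then the optimality condition for the minimum in \eqref{eq:bias}.

\paragraph{Why the Hessian term does not break the law}
The Hessians in \eqref{eq:dyn} are not small. They have size $1/\tau$ in thin layers where two keys compete, and latents can spend most of training inside these layers. The main step of the proof, Lemma~\ref{lem:one}, shows that the component of the residual across the layers vanishes in the limit. Along the layers the Hessians act trivially. Hence \eqref{eq:cons} stays small, also where several layers intersect.

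\subsection{The population limit}
Let $\widehat F$ be the limiting network of Theorem~\ref{thm:bias}, with its output clipped to $\X$. Clipping does not affect interpolation. If $\|K-I\|>\frac12$, we set $\widehat F=0$.

\begin{theorem}\label{thm:limit}
Suppose that the embedding used for $M$ trajectories is $\delta_M$-orthogonal with $\delta_M\to0$. There is a sequence of configurations, not depending on the process, such that for every initial law and every transition law on $\X$,
\[
\lim_{M\to\infty}\Risk(\widehat F)=0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:limit}. By \eqref{eq:risk}, the generated conditional laws converge to the true ones. For the linear embedding it is enough that $d/N\to\infty$ at any speed. The transition law may be singular or multimodal, may be discontinuous in $x$, and may be independent of $x$. For these networks, consistency therefore needs neither the smoothness nor the strong coupling of consecutive states on which \cite{BBP} builds.

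The theorem is compatible with the collapse of the population minimizer. The trained network keeps interpolating as $M$ grows, and its population loss tends to twice the minimal value, as does that of an exact sampler.

\subsection{Recovery of the noise, rollouts, and optimal rates}
For $q>1$ and $A\ge2$, let $\mathcal P(q,A)$ be the class of processes for which $\rho_0$ has a density bounded below by $1/A$ and $B(x,z)=z+\nabla g(x,z)$. Here $g:\R^{2n}\to\R$ is supported in $[-A,A]^{2n}$ and satisfies
\[
\|g\|_{C^{q+1}}\le A,\qquad I+\nabla^2g\succeq A^{-1}I ,
\]
with the H\"older norm taken in all $2n$ variables. In this class, each observed transition can be written uniquely as $y_i=B(x_i,U_i)$. The noise $U_i$ has law $\gamma$ and is independent of the past and of the labels.

\begin{theorem}\label{thm:rate}
Let $n\ge3$ and $\varepsilon_M=M^{-q/(q+n-1)}$, and let the embedding be $M^{-1}$-orthogonal. For all large $M$ there is a configuration, depending only on $M,n,q,A$, for which (a) and (b) hold on all of $\mathcal P(q,A)$. The constants $c,C>0$ depend only on $n,q,A,T$.
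\begin{enumerate}
\item[(a)] $\Risk(\widehat F)\le C\varepsilon_M$. Moreover, let $X_{t+1}=B(X_t,\zeta(\xi'_t))$ and $\widehat X_{t+1}=\widehat F(\widehat X_t,\xi'_t)$ be driven by the same fresh labels $\xi'_t$, with $\widehat X_0=X_0\sim\rho_0$. Then $\E\max_{t\le T}|\widehat X_t-X_t|^2\le C\varepsilon_M$.
\item[(b)] There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-C/M$ such that
\[
\E\Big[\mathbf 1_{\mathcal E}\,\avg|\hat z_i-U_i|^2\Big]\le C\varepsilon_M .
\]
\item[(c)] Every estimator $\widetilde\rho$ based on $M$ trajectories satisfies
\[
\sup_{\mathcal P(q,A)}\E\int W_2\big(\widetilde\rho(\cdot|x),\rho(\cdot|x)\big)^2\mu(\rd x)\ge c\,\varepsilon_M .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:rate} and~\ref{app:lower}. In \cite{BBP} the label is interpreted informally as a stand-in for the unobserved noise. Part (b) makes this literal: $\xi_i$ is independent of $U_i$, and yet the trained first layer maps $\xi_i$ approximately to $U_i$.

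\section{Demonstration on a Gaussian Example}
A solvable model outside the class \eqref{eq:net} shows the separate effects of the learning rate $\kappa$ and of the label dimension. Let the $y_i\sim\mathcal N(0,\sigma^2)$ be independent, let $d=\lambda N$ with $\lambda>1$, and take $F(\xi)=b\,w\cdot\xi$. We train by $\dot w=-\lambda^{-1}\partial_w\Loss$ and $\dot b=-\kappa\,\partial_b\Loss$, from $b=0$ and a fixed unit vector $w_0$. The rate for $w$ corresponds to \eqref{eq:flow} with the linear embedding.

Since $b\,\partial_b\Loss=w\cdot\partial_w\Loss$, the flow preserves $|w|^2=1+b^2/(\kappa\lambda)$. Almost surely the loss drops at once below its value on $\{b=0\}$. Then $b$ stays away from zero, and the flow converges exponentially to an interpolant. Let $\Xi$ be the matrix with rows $\xi_i$, and let $P$ project onto its kernel. The component $Pw$ never moves, so at the end of training
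\[
|w|^2=|Pw_0|^2+b^{-2}\,y^\top(\Xi\Xi^\top)^{-1}y .
\]
As $N\to\infty$, we have $|Pw_0|^2\to1-1/\lambda$ and $y^\top(\Xi\Xi^\top)^{-1}y\to\sigma^2/(\lambda-1)$ in probability. The generated variance $V=b^2|w|^2$ is therefore given in the limit by
\[
V=b^2\Big(1+\frac{b^2}{\kappa\lambda}\Big),\qquad b^2\Big(1+\frac{b^2}\kappa\Big)=\frac{\lambda\sigma^2}{\lambda-1}.
\]

\paragraph{A slow output layer collapses}
As $\kappa\to0$, $V\to\sigma^2/(\lambda-1)$. This is the variance of the minimum-norm linear interpolant \cite{HMRT}, and it vanishes as $\lambda\to\infty$.

\paragraph{A fast output layer calibrates}
As $\kappa\to\infty$, $V\to\sigma^2\lambda/(\lambda-1)$, which tends to $\sigma^2$ as $\lambda\to\infty$. Both networks interpolate the same labeled data, and only the training dynamics distinguish them.

\section{Conclusions and Limitations}
\emph{Conclusions.} For the networks \eqref{eq:net}, gradient flow on randomly labeled transitions rearranges the latents into an optimal coupling with the next states. This identifies the law that Stochastic Lifting generates, gives the method a population limit, and yields guarantees for conditional laws and for trajectories.

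\emph{Limitations.} (a) The proof needs a network that is the gradient of a convex function of the latent, with sharp units whose keys and biases are frozen. We make no claim about general deep networks. (b) Training is in continuous time and $\tau_0$ comes from a compactness argument, so we give no bound on the number of gradient steps. (c) The label layer has more weights than there are transitions, and the construction for Theorem~\ref{thm:rate} uses a number of units that is exponential in a power of $M$. (d) The rollout bound requires smoothness and a fixed horizon.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:labels}}\label{app:labels}
(a) Here $\Sigma=I/d$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt d$ \cite{DS}. Take $t^2=2\log(2/\delta)$.

(b) Here $|e(\xi)|=1$. Let $m=\E(e(\xi)\cdot e(\xi'))^2$ for independent labels $\xi,\xi'$, and draw the $\omega_k$ independently from $\mathcal N(0,I_d)$. Given the labels, $e(\xi)\cdot e(\xi')$ has mean $\exp(-|\xi-\xi'|^2/2)$ and variance at most $1/p$. Hence some choice of frequencies has $m\le5^{-d/2}+1/p\le\delta^3/N^2$. The claim follows from $\|\Sigma\|_F^2=m$, from $\E\|K-I\|_F^2\le N^2m$, and from Markov's inequality. \qed

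\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
For families of $N$ vectors we write $\langle r,r'\rangle_N=\frac1N\sum_ir_i\cdot r_i'$, with norm $\|\cdot\|_N$.

\paragraph{The equations of motion}
The loss is invariant under scaling of $u$, so $|u|=1$ at all times. With $\theta$ defined by \eqref{eq:dyn}, the equation for $u$ becomes $\dot a_j=a_j(\dot\theta_j-a\cdot\dot\theta)$. Therefore $a=\operatorname{softmax}(\theta)$. The equation for $W$ is $\dot W=\sum_iv_ie(\xi_i)^\top$. It gives $\dot z=Kv$ and $\|\dot W\|_F^2=N\langle v,Kv\rangle_N$.

\paragraph{Proof of (a)}
Initially $\|r\|_N\le r_0:=2\sqrt n+\Gamma$. The motion of $u$ can only decrease the loss. Since $K\succeq I/2$ and $\nabla^2\psi_a\succeq\alpha I$,
\[
\frac{\rd}{\rd s}\|r\|_N^2\le-2\langle v,Kv\rangle_N\le-\|v\|_N^2\le-\alpha^2\|r\|_N^2 .
\]
This proves the decay of the loss and the first of the bounds
\begin{equation}\label{eq:tails}
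\int_s^\infty\|v\|_N^2\le r_0^2e^{-\alpha^2s},\qquad
\int_s^\infty\Big(\|r\|_N+\|\dot z\|_N+\frac{\|\dot W\|_F}{\sqrt N}\Big)\le Ce^{-\alpha^2s/2}.
\end{equation}
The second follows from the Cauchy--Schwarz inequality on unit intervals and from $\|K\|\le\frac32$. Also $|\dot\theta_j|\le\kappa\Gamma\|r\|_N$. Thus the flow exists for all times, $W$ and $\theta$ converge, and $\|\widehat W\|_F^2\le CN$. Moreover, $a$ is Lipschitz in $s$ with constant $2\kappa\Gamma r_0$.

\paragraph{The conservation law for one transition}
The next lemma concerns a single latent path, which is why $\tau_0$ will not depend on $N$. In the lemma and its proof, integrals are over $[0,s_1]$ and $\|\cdot\|_2$ is the norm of $L^2(0,s_1)$.

\begin{lemma}\label{lem:one}
Fix the units, $\alpha$, and $s_1,\Lambda,\epsilon>0$. There is $\tau_0>0$ such that the following holds for $\tau\le\tau_0$. Let $x,y\in\X$, let $a:[0,s_1]\to\Delta$ be $\Lambda$-Lipschitz, and let $z:[0,s_1]\to\R^n$ be $C^1$ with $z(0)\in[0,1]^n$. Set $r=y-\nabla\psi_a(x,z)$ and $v=\nabla^2\psi_a(x,z)r$. If $\|\dot z\|_2\le\Lambda$ and $\|v\|_2\le\Lambda$, then for all $j$,
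\begin{equation}\label{eq:one}
\Big|\Psi_j(x,z(s_1))-\Psi_j(x,z(0))-\alpha\int\nabla\Psi_j(x,z)\cdot r\Big|\le\epsilon+2\Gamma\sqrt{s_1}\,\|\dot z-v\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then there are $\tau_k\to0$ and $(x^k,y^k,a^k,z^k)$, with associated $r^k,v^k$, that violate \eqref{eq:one} for one fixed index. Let $\omega^k=\dot z^k-v^k$. After passing to a subsequence,
\begin{itemize}
\item $x^k\to x$ and $y^k\to y$, and $a^k\to a$ and $z^k\to z$ uniformly;
\item $\dot a^k\rightharpoonup\dot a$, $\dot z^k\rightharpoonup\dot z$, and $\omega^k\rightharpoonup\omega$ weakly in $L^2$;
\item $\|\omega^k\|_2\to\ell$, so that $\|\omega\|_2\le\ell$.
\end{itemize}
We write $\Psi_j^k$, $\nabla\Psi_j^k$, $\nabla^2\Psi_j^k$ for the values at temperature $\tau_k$ and at the point $(x^k,z^k(s))$. The $r^k$ are uniformly bounded. A log-sum-exp exceeds the maximum by at most $\tau_k\log|\Keys_j|$, so $\Psi_j^k$ converges uniformly to
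\[
m_j(s)=\max_{c\in\Keys_j}\{c\cdot z(s)+b_{j,c}(x)\}.
\]

\emph{Step 1: the limit path moves along the layers.}
Let $\mathcal A_j(s)$ be the set of keys that attain this maximum. Let $Q(s)$ be the orthogonal projection onto the orthogonal complement of
\[
\{c-c':\ c,c'\in\mathcal A_j(s),\ j\le D\}.
\]
The map $Q$ is measurable and takes finitely many values. The vector $\bar c_j(s)=Q(s)c$ is the same for all $c\in\mathcal A_j(s)$. Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. Hence, for almost every $s$, $\dot m_j=c\cdot\dot z$ for all $j$ and all $c\in\mathcal A_j(s)$. Consequently,
\begin{equation}\label{eq:tangent}
Q\dot z=\dot z,\qquad\dot m_j=\bar c_j\cdot\dot z\qquad\text{a.e.}
\end{equation}

\emph{Step 2: the tangential components converge.}
If $p_c$ are the softmax weights of unit $j$, then
\[
\nabla\Psi_j^k=\sum_cp_c\,c,\qquad
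\nabla^2\Psi_j^k=\frac1{2\tau_k}\sum_{c,c'}p_cp_{c'}(c-c')(c-c')^\top .
\]
For fixed $s$, the weights of keys outside $\mathcal A_j(s)$ are exponentially small in $1/\tau_k$, and $Q(s)$ annihilates the differences of the other keys. Hence $Q\nabla\Psi_j^k\to\bar c_j$ and $Q\nabla^2\Psi_j^k\to0$ pointwise. It follows that, pointwise,
\[
Qr^k\to\bar r:=Q(y-\alpha z)-\sum_ja_j\bar c_j,\qquad Qv^k\to\alpha\bar r .
\]
By bounded convergence, $Qr^k$ and $Q\nabla\Psi_j^k$ also converge in $L^2$. The sequence $Qv^k$ converges weakly to $Q(\dot z-\omega)$, and weak and pointwise limits agree. With \eqref{eq:tangent} we obtain
\begin{equation}\label{eq:limitflow}
\dot z=\alpha\bar r+Q\omega .
\end{equation}

\emph{Step 3: the normal component of the residual is small.}
Consider the energy $E^k=\frac\alpha2|z^k|^2+\sum_ja_j^k\Psi_j^k-y^k\cdot z^k$. By the chain rule,
\[
\int r^k\cdot\dot z^k=E^k(0)-E^k(s_1)+\int\sum_j\dot a_j^k\Psi_j^k .
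\]
The right-hand side converges to $E(0)-E(s_1)+\int\sum_j\dot a_jm_j$, where $E=\frac\alpha2|z|^2+\sum_ja_jm_j-y\cdot z$. By \eqref{eq:tangent}, $\dot E=-\bar r\cdot\dot z+\sum_j\dot a_jm_j$. Using \eqref{eq:limitflow},
\begin{equation}\label{eq:energy}
\lim_k\int r^k\cdot\dot z^k=\int\bar r\cdot\dot z=\alpha\|\bar r\|_2^2+\int\bar r\cdot\omega .
\end{equation}
Let $r_\perp^k=(I-Q)r^k$. Convexity of the units gives $r^k\cdot v^k\ge\alpha|r^k|^2$, and therefore
\[
\int r^k\cdot\dot z^k\ge\alpha\|Qr^k\|_2^2+\int Qr^k\cdot\omega^k+\alpha\|r_\perp^k\|_2^2-\|r_\perp^k\|_2\|\omega^k\|_2 .
\]
The first two terms converge to the right-hand side of \eqref{eq:energy}. Hence $\alpha\limsup_k\|r_\perp^k\|_2\le\ell$.

\emph{Step 4: conclusion.}
By \eqref{eq:tangent}, \eqref{eq:limitflow}, and Step 2,
\begin{align*}
\Psi_j^k(s_1)-\Psi_j^k(0)&=\alpha\int\bar c_j\cdot\bar r+\int\bar c_j\cdot\omega+o(1),\\
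\alpha\int\nabla\Psi_j^k\cdot r^k&=\alpha\int\bar c_j\cdot\bar r+\alpha\int\nabla\Psi_j^k\cdot r_\perp^k+o(1).
\end{align*}
Both $|\bar c_j|$ and $|\nabla\Psi_j^k|$ are at most $\Gamma$. So the left-hand side of \eqref{eq:one} has limit superior at most $2\Gamma\sqrt{s_1}\,\ell$. The right-hand side tends to $\epsilon+2\Gamma\sqrt{s_1}\,\ell$, a contradiction.
\end{proof}

\paragraph{Proof of (b)}
Take $\tau_0$ from Lemma~\ref{lem:one} with
\[
\epsilon=\delta,\qquad s_1=2\alpha^{-2}\log(1/\delta),\qquad\Lambda=\max\{1/\delta,\,2\kappa\Gamma r_0\}.
\]
Fix $j$, and let $\beta_i$ be the left-hand side of \eqref{eq:one} for transition $i$. We have $\beta_i\le\Gamma\int_0^{s_1}(|\dot z_i|+|r_i|)$, so \eqref{eq:tails} and Minkowski's inequality give $\frac1N\sum_i\beta_i^2\le C$.

By \eqref{eq:tails} and Markov's inequality, the fraction of indices with $\|\dot z_i\|_2>\Lambda$ or $\|v_i\|_2>\Lambda$ is at most $C\delta^2$. By the Cauchy--Schwarz inequality, these indices contribute at most $C\delta$ to $\frac1N\sum_i\beta_i$. The lemma applies to all other indices, and
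\[
\frac1N\sum_i\|\dot z_i-v_i\|_2^2=\int_0^{s_1}\|(K-I)v\|_N^2\le\delta^2r_0^2 .
\]
Thus \eqref{eq:cons} has absolute value at most $C\delta\sqrt{\log(1/\delta)}$ at time $s_1$. By \eqref{eq:tails} it changes by at most $C\delta$ afterwards. With $\hat\theta=\lim_{s\to\infty}\theta(s)$, we conclude that
\begin{equation}\label{eq:consfinal}
\max_j\Big|\avg\big[\Psi_j(x_i,\hat z_i)-\Psi_j(x_i,Z_i)\big]-\frac\alpha\kappa\hat\theta_j\Big|\le C\delta\sqrt{\log(1/\delta)} .
\end{equation}

Interpolation means $y_i=\nabla\psi_{\hat a}(x_i,\hat z_i)$. Hence the inequality $\psi_a^*(x_i,y_i)\ge\hat z_i\cdot y_i-\psi_a(x_i,\hat z_i)$ is an equality for $a=\hat a$. For every $a\in\Delta$ this gives
\begin{align*}
\widehat S(\psi_a)-\widehat S(\psi_{\hat a})
&\ge\sum_j(a_j-\hat a_j)\avg\big[\Psi_j(x_i,Z_i)-\Psi_j(x_i,\hat z_i)\big]\\
&\ge-\frac\alpha\kappa\,\hat\theta\cdot(a-\hat a)-2C\delta\sqrt{\log(1/\delta)},
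\end{align*}
where we used \eqref{eq:consfinal}. Since $\hat a=\operatorname{softmax}(\hat\theta)$, convexity of $H$ gives $H(a)-H(\hat a)\ge\hat\theta\cdot(a-\hat a)$. The two inequalities together prove \eqref{eq:bias}. \qed

\medskip
Part (a) also bounds the displacement $w=\widehat We(\xi)$ of a fresh latent:
\begin{equation}\label{eq:fresh}
\E_\xi|w|^2\le\|\Sigma\|\,\|\widehat W\|_F^2\le CN\|\Sigma\| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
Consider the units whose keys form a grid $\{0,\frac1k,\dots,1\}^n$, $k\ge1$, and whose biases are $-\varphi(x,c)$ for a polynomial $\varphi$ with rational coefficients. Fix an enumeration of this countable family. Let $\Psi_j^0(x,z)=\max_c\{c\cdot z+b_{j,c}(x)\}$ be unit $j$ at zero temperature.

\begin{lemma}\label{lem:dense}
For every process, $\inf_jS(\Psi_j^0)=S_\star$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the weakly compact convex set of laws $\pi$ of $(x,z,y)\in\X\times[0,1]^n\times\X$ whose $(x,z)$-marginal is $\mu\otimes\gamma$. By the optimality of $B$, the number $S_\star$ is the maximum of $\int z\cdot y\,\rd\pi$ over those $\pi\in\Pi$ whose $(x,y)$-marginal is the law of $(X,Y)$. We enforce this constraint with multipliers $\varphi\in C(\X\times\X)$. The resulting functional is continuous and affine in each argument, so the minimax theorem \cite{Sion} gives
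\begin{align*}
S_\star&=\max_{\pi\in\Pi}\inf_\varphi\Big\{\int(z\cdot y-\varphi(x,y))\,\rd\pi+\E\varphi(X,Y)\Big\}\\
&=\inf_\varphi\Big\{\E\max_{y\in\X}\big(Z\cdot y-\varphi(X,y)\big)+\E\varphi(X,Y)\Big\}.
\end{align*}
By uniform approximation, the last infimum may be restricted to rational polynomials.

The unit $\Psi^0$ given by $\varphi$ and $k$ satisfies $\Psi^0(x,z)\le\max_{y\in\X}(z\cdot y-\varphi(x,y))$, and $(\Psi^0)^*(x,c)\le\varphi(x,c)$ at grid points $c$. By convexity of $(\Psi^0)^*(x,\cdot)$, we get $(\Psi^0)^*\le\varphi+C_\varphi/k$ on $\X\times\X$. Letting $k\to\infty$ shows $\inf_jS(\Psi_j^0)\le S_\star$. The reverse inequality is \eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:stab}
Let all keys lie in $\X$, let $a\in\Delta$, and let $w$ be any measurable function of $\xi$. Let $F=\nabla\psi_a(X,Z+w)$, and let $\bar F$ be its projection onto $\X$. For every $h\in(0,\frac12)$,
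\[
\E|\bar F-B(X,Z)|^2\le4nh+\frac nh\Big(2\big(S(\psi_a)-S_\star\big)+\E\big[|w|(2\sqrt n+|w|)\big]\Big).
\]
\end{lemma}

\begin{proof}
We omit the argument $X$ and write $\psi=\psi_a$. For $z'\in[0,1]^n$, the definitions of $\psi^*$ and of the gap give
\[
\psi(Z+w)\ge\psi(z')+B(z')\cdot(Z+w-z')-\gap_\psi(z').
\]
Convexity gives $\psi(z')\ge\psi(Z+w)-F\cdot(Z+w-z')$. We add these inequalities and use $|F-B(z')|\le2\sqrt n+|w|$ to obtain
\[
(B(z')-F)\cdot(Z-z')\le\gap_\psi(z')+|w|(2\sqrt n+|w|).
\]
Fix a coordinate $l$, and let $Z^\pm$ be $Z$ shifted by $\pm h$ in that coordinate. Outside an event of probability $2h$, both points lie in the cube. Then $B_l(Z^-)\le B_l(Z)\le B_l(Z^+)$ almost surely, by monotonicity. Taking $z'=Z^\pm$ yields
\[
|F_l-B_l(Z)|\le B_l(Z^+)-B_l(Z^-)+\frac{\gap_\psi(Z^+)+\gap_\psi(Z^-)+|w|(2\sqrt n+|w|)}h .
\]
We integrate over the event that both points lie in the cube. The integral of $B_l(Z^+)-B_l(Z^-)$ telescopes and is at most $2h$, because $0\le B_l\le1$. Each gap integrates to at most $S(\psi)-S_\star$. Finally, use $|\bar F_l-B_l|^2\le\min\{1,|F_l-B_l|\}$ and sum over $l$.
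\end{proof}

To prove the theorem, define configuration $m$ by the first $m$ units, $\alpha=1/m$, and $\kappa=1$. Choose $\delta^{(m)}\le\frac12$ so that the error term in \eqref{eq:bias} is at most $1/m$. Choose $\tau$ below the corresponding $\tau_0$ and so that $\tau\log|\Keys_j|\le1/m$ for $j\le m$.

If $a$ is the $j$-th vertex of $\Delta$, then $\psi_a\ge\Psi_j^0$ everywhere, and $\psi_a\le\Psi_j^0+(n+1)/m$ for $z\in[0,1]^n$. Hence $S(\psi_a)\le S(\Psi_j^0)+(n+1)/m$. On the event $\|K-I\|\le\delta^{(m)}$, Theorem~\ref{thm:bias} now gives
\begin{equation}\label{eq:excess}
S(\psi_{\hat a})\le\min_{j\le m}S(\Psi_j^0)+\frac{n+2+\log m}m+2\sup_{a\in\Delta}|\widehat S(\psi_a)-S(\psi_a)| .
\end{equation}

Fix $m$. The function $\psi_a(x,z)+\psi_a^*(x,y)$ is continuous on the compact set of all $(a,x,z,y)$, because the supremum in $\psi_a^*$ is attained in a fixed ball. Also, $\widehat S(\psi_a)$ is an average of $M$ independent trajectory terms with mean $S(\psi_a)$. A finite net of $\Delta$ and Chebyshev's inequality show that the expectation of the supremum in \eqref{eq:excess} tends to zero as $M\to\infty$, uniformly over all processes. The probability $\mathbb P(\|K-I\|>\delta^{(m)})$ and the right-hand side of \eqref{eq:fresh} also tend to zero.

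We can therefore choose $m=m(M)\to\infty$, independently of the process, so slowly that these three quantities still tend to zero. By Lemma~\ref{lem:dense}, $S(\psi_{\hat a})\to S_\star$ in probability. Apply Lemma~\ref{lem:stab} conditionally on the training set, and recall that the squared error is at most $n$. This gives $\limsup_M\Risk(\widehat F)\le4nh$ for every $h\in(0,\frac12)$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(a) and (b)}\label{app:rate}
Let $J=\lceil M^{1/(2q+2n-2)}\rceil$. Both $J^{-2q}$ and $J^{2n-2}/M$ are of order $\varepsilon_M$, and $\sqrt{\log M}/M\le C\varepsilon_M$.

\paragraph{A spline class}
Let $\mathcal V$ be the span of the tensor-product B-splines on $\R^{2n}$ of degree $\lceil q\rceil+2$ with knots in $J^{-1}\mathbb Z$ and support in $[-A-1,A+1]^{2n}$. Set $\alpha=1/(2A)$ and $\beta=A+1$, and define the compact convex set
\[
\mathcal G=\{f\in\mathcal V:\ \|f\|_{C^2}\le\beta,\ I+\nabla^2f\succeq\alpha I\}.
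\]
The $C^2$ norm bounds the value, the gradient, and the operator norm of the Hessian in all $2n$ variables. For large $J$, quasi-interpolation \cite{dBF} gives $g_\circ\in\mathcal V$ with $\|g-g_\circ\|_{C^k}\le CJ^{k-q-1}$ for $k\le2$. Since $q>1$, we have $g_\circ\in\mathcal G$ for large $M$. We write $\phi_f=\frac12|z|^2+f$.

\paragraph{The configuration}
Let $f_1,\dots,f_D\in\mathcal G$ be an $M^{-2}$-net of $\mathcal G$ in the supremum norm. The functions $\varphi_j=\phi_{f_j}-\frac\alpha2|z|^2$ are convex in $z$. Set $R=\sqrt n+\beta+2$ and $\Gamma=R+\beta$. As keys, take a $(4RM^2)^{-1}$-net of the ball of radius $\Gamma$, and set
\[
b_{j,c}(x)=\min_{|z'|\le R}\{\varphi_j(x,z')-c\cdot z'\}.
\]
For $|z|\le R$, every key satisfies $c\cdot z+b_{j,c}(x)\le\varphi_j(x,z)$. By convexity, the key nearest to $\nabla\varphi_j(x,z)$ falls short of equality by at most $1/(2M^2)$. Take $\kappa=M\log(2D)$. Take $\tau$ so small that $\tau\log|\Keys_j|\le M^{-2}$ and Theorem~\ref{thm:bias}(b) applies with $\delta=1/M$. Note that $\alpha$ and $\Gamma$ do not depend on $M$.

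For $a\in\Delta$ let $f_a=\sum_ja_jf_j\in\mathcal G$. Then $|\psi_a-\phi_{f_a}|\le M^{-2}$ for $|z|\le R$. The function $\psi_a$ is convex and $\phi_{f_a}$ has a bounded Hessian. Comparing difference quotients with step $1/M$ therefore gives
\begin{equation}\label{eq:gradclose}
|\nabla\psi_a-\nabla\phi_{f_a}|\le C/M\qquad\text{for }|z|\le R-1 .
\end{equation}
For $y\in\X$ and large $M$, both $\psi_a-z\cdot y$ and $\phi_{f_a}-z\cdot y$ have positive radial derivative on the sphere $|z|=R-1$. Their minimizers thus lie inside it. In particular, $|\hat z_i|\le R-1$ and $|\widehat S(\psi_a)-\widehat S(\phi_{f_a})|\le2M^{-2}$.

We work on the event $\mathcal E_1=\{\|K-I\|\le1/M\}$ and write $\hat f=f_{\hat a}$. Compare $\hat a$ in \eqref{eq:bias} with a vertex $j$ for which $\|f_j-g_\circ\|_\infty\le M^{-2}$. This gives
\begin{equation}\label{eq:erm}
\widehat S(\phi_{\hat f})\le\widehat S(\phi_{g_\circ})+C\varepsilon_M .
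\end{equation}
Moreover, for all $x\in\X$, $z\in[0,1]^n$, and $w\in\R^n$,
\begin{equation}\label{eq:netclose}
|\nabla\psi_{\hat a}(x,z+w)-\nabla\phi_{\hat f}(x,z)|\le C/M+C|w| .
\end{equation}
For $|w|\le1$ this follows from \eqref{eq:gradclose}. For $|w|>1$ it follows from $|\nabla\psi_{\hat a}(x,z+w)|\le|z+w|+\Gamma$.

\paragraph{A basic inequality}
For $f\in\mathcal G$ we have $\alpha I\preceq\nabla^2\phi_f\preceq(1+\beta)I$ and $B-\nabla\phi_f=\nabla(g-f)$. Expanding $\phi_f$ to second order inside its conjugate gives
\begin{equation}\label{eq:sandwich}
\frac{|\nabla(f-g)|^2}{2(1+\beta)}\le\gap_{\phi_f}\le\frac{|\nabla(f-g)|^2}{2\alpha}.
\end{equation}
Define the linear functional $\ell(f)=\frac1N\sum_i[f(x_i,U_i)-f(x_i,Z_i)]$ and the seminorms
\[
[f]_N^2=\avg|\nabla f(x_i,U_i)|^2,\qquad[f]^2=\int|\nabla f|^2\,\rd(\mu\otimes\gamma).
\]
Since $y_i=B(x_i,U_i)$, the value $\widehat S(\phi_f)$ equals $\frac1N\sum_i\gap_{\phi_f}(x_i,U_i)-\ell(f)$ up to a term that does not depend on $f$. With $h=\hat f-g_\circ$, we deduce from \eqref{eq:erm}, \eqref{eq:sandwich}, and $|\nabla(g-g_\circ)|\le CJ^{-q}$ that
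\begin{equation}\label{eq:basic}
[\hat f-g]_N^2+[h]_N^2\le C\big(\varepsilon_M+|\ell(h)|\big).
\end{equation}

\paragraph{The linear term}
Restrict all functions to $\X\times[0,1]^n$. Adding a function of $x$ changes neither $\ell$ nor the seminorms. We may thus regard $h$ as an element of $\mathcal V_0$, the tensor product of the splines in $x$ and the splines in $z$ with $\gamma$-mean zero. Each factor has dimension at most $CJ^n$.

Choose a basis $\chi_k$ of the first factor that is orthonormal in $L^2(\mu)$. Choose a basis $\eta_l$ of the second that is orthonormal for $\int|\nabla\eta|^2\rd\gamma$ and orthogonal in $L^2(\gamma)$, ordered by decreasing $L^2$ norm. The $l$-th nonzero Neumann eigenvalue of the cube is at least $c\,l^{2/n}$. The min-max principle thus gives $\|\eta_l\|_{L^2(\gamma)}^2\le Cl^{-2/n}$.

The products $\chi_k\eta_l$ are orthonormal for $[\,\cdot\,]$. The summands of $\ell(\chi_k\eta_l)$ are martingale differences along each trajectory and are independent across trajectories. Hence $\E\,\ell(\chi_k\eta_l)^2=2\|\eta_l\|^2_{L^2(\gamma)}/N$. Since $n\ge3$, the dual norm of $\ell$ on $\mathcal V_0$ satisfies
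\begin{equation}\label{eq:dual}
\E\|\ell\|_*^2\le\frac{CJ^n}N\sum_{l\le CJ^n}l^{-2/n}\le\frac{CJ^{2n-2}}N\le C\varepsilon_M .
\end{equation}

\paragraph{From the sample to the population}
For $f\in\mathcal V_0$, the field $\nabla f$ is a polynomial of bounded degree on each of $J^{2n}$ cells. Also, $\mu\otimes\gamma$ dominates $(AT)^{-1}$ times Lebesgue measure. Hence $\sup|\nabla f|^2\le CJ^{2n}[f]^2$. In the basis $\chi_k\eta_l$, the form $[\,\cdot\,]_N^2$ is therefore an average of $M$ independent positive semidefinite matrices with mean $I$ and norm at most $L=CJ^{2n}$.

By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, the smallest eigenvalue of such an average is below $\frac12$ with probability at most $\dim(\mathcal V_0)\exp(-M/(8L))$. As $q>1$, this is at most $C/M$. Let $\mathcal E$ be the intersection of $\mathcal E_1$ with the event that this eigenvalue is at least $\frac12$.

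On $\mathcal E$, \eqref{eq:basic} gives $[h]^2\le C(\varepsilon_M+\|\ell\|_*[h])$, and so $[h]^2\le C(\varepsilon_M+\|\ell\|_*^2)$. Using \eqref{eq:basic} again together with \eqref{eq:dual},
\begin{equation}\label{eq:final}
\E\,\mathbf 1_{\mathcal E}\big([\hat f-g]^2+[\hat f-g]_N^2\big)\le C\varepsilon_M .
\end{equation}

\paragraph{Conclusion}
All outputs lie in $\X$, so the complement of $\mathcal E$ contributes at most $C/M$ to both bounds in (a). The bound on $\Risk(\widehat F)$ follows from \eqref{eq:fresh}, \eqref{eq:netclose}, and \eqref{eq:final}. For the rollout, $\nabla\hat f$ is $\beta$-Lipschitz in $x$, so on $\mathcal E$,
\[
|\widehat X_{t+1}-X_{t+1}|\le\beta|\widehat X_t-X_t|+|\nabla(\hat f-g)(X_t,\zeta(\xi_t'))|+C/M+C|\widehat We(\xi_t')| .
\]
Since $\rho_t\le T\mu$ for $t<T$, the last three terms have mean square at most $C\varepsilon_M$ on $\mathcal E$. Iterating over $t$ proves (a).

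For (b), note that $y_i=\nabla\psi_{\hat a}(x_i,\hat z_i)$ and $y_i=U_i+\nabla g(x_i,U_i)$. Strong convexity of $\phi_{\hat f}$ and \eqref{eq:gradclose} give
\[
\alpha|\hat z_i-U_i|\le|\nabla\phi_{\hat f}(x_i,\hat z_i)-\nabla\phi_{\hat f}(x_i,U_i)|\le C/M+|\nabla(\hat f-g)(x_i,U_i)| .
\]
Square this inequality, average over $i$, and apply \eqref{eq:final}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(c)}\label{app:lower}
We use Assouad's method with localized perturbations, as in the unconditional lower bounds of \cite{HR,NWB}. Keep $J$ as above and let $\rho_0$ be uniform. Fix a nonzero smooth function $\eta$ with compact support in $(0,1)^{2n}$. For $k\in\{0,\dots,J-1\}^{2n}$ and $\sigma\in\{0,1\}^{J^{2n}}$, set
\[
\eta_k(x,z)=\eta(J(x,z)-k),\qquad g_\sigma=\epsilon J^{-q-1}\sum_k\sigma_k\eta_k .
\]
For a small constant $\epsilon>0$, the map $z\mapsto z+\nabla g_\sigma(x,z)$ is a diffeomorphism of each grid cell onto itself. It defines a transition law $\rho_\sigma$ and a process in $\mathcal P(q,A)$.

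The transition density is $1+O(\epsilon J^{1-q})$, and on cell $k$ it depends only on $\sigma_k$. In particular, all time marginals have densities in $[\frac12,2]$. Suppose that $\sigma$ and $\sigma'$ differ in one entry. By the chain rule, the Kullback--Leibler divergence between the laws of the data is at most $CN\epsilon^2J^{2-2q-2n}\le C\epsilon^2$. For small $\epsilon$, their total variation distance is thus at most $\frac12$.

Let $m_k(\rho)=\iint\eta_k(x,y)\,\rho(\rd y|x)\,\rd x$. Then $m_k(\rho_\sigma)$ depends only on $\sigma_k$. By Taylor's formula, its two values differ by
\[
\iint\big[\eta_k(x,z+\epsilon J^{-q-1}\nabla\eta_k)-\eta_k(x,z)\big]\rd z\,\rd x
\ge\frac\epsilon2J^{-q-1}\iint|\nabla\eta_k|^2\ge cJ^{1-q-2n}.
\]
Draw $\sigma$ uniformly at random. The two-point testing bound in each coordinate gives
\[
\E\sum_k|m_k(\widetilde\rho)-m_k(\rho_\sigma)|\ge cJ^{1-q}.
\]
The $\eta_k$ have disjoint supports, so every signed sum $\sum_k\pm\eta_k(x,\cdot)$ is $CJ$-Lipschitz. Hence the sum inside the expectation is at most $CJ\int W_2(\widetilde\rho(\cdot|x),\rho_\sigma(\cdot|x))\,\rd x$. Jensen's inequality and the lower bound on the density of $\mu$ show that the average risk is at least $cJ^{-2q}$, which is of order $\varepsilon_M$. \qed

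\end{document}
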